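\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\title{Scale-Critical Carleman Inequalities with Fourier Boundary Conditions: Null Controllability of the Heat Equation with Unbounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Carleman inequality in mixed Lebesgue norms for the heat equation with Fourier boundary conditions in a bounded connected $C^2$ domain of $\R^n$, $n\ge2$. The observation is made on any non-empty open part $\gamma$ of the boundary. We deduce null controllability from $\gamma$, in any time, for time-dependent coefficients in scale-critical spaces. The potential lies in $L^{r_a}_tL^{q_a}_x$ with $2/r_a+n/q_a=2$ and $1<r_a<\infty$. The drift lies in $L^{n+2}_{t,x}$. The Fourier coefficient lies in $L^{r_b}_tL^{q_b}_x$ with $2/r_b+(n-1)/q_b=1$ and $2\le r_b<\infty$. No sign or smallness is assumed. The result extends to interior and boundary nonlinearities that are bounded linearly with such coefficients.
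\end{abstract}

\section{Introduction}

Null controllability of a parabolic equation is usually derived from a Carleman inequality for the adjoint problem. The norms in that inequality decide how singular the lower order coefficients may be. Inequalities in $L^2$ stop well short of the scale-invariant classes in which the equation is well posed. Here we reach such classes, for Fourier boundary conditions and a boundary control.

Throughout, $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with $C^2$ boundary $\Gamma$ and outer normal $\nu$. The set $\gamma\subset\Gamma$ is non-empty and relatively open. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The controlled equation is
\begin{equation}\label{lin}
\begin{array}{ll}
y_t-\Delta y+A\cdot\nabla y+ay=g&\text{in }Q,\\
\partial_\nu y+by=f1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega,
\end{array}
\end{equation}
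and its adjoint is
\begin{equation}\label{adj}
\begin{array}{ll}
-p_t-\Delta p-\dv(Ap)+ap=0&\text{in }Q,\\
(\nabla p+Ap)\cdot\nu+bp=0&\text{on }\Sigma.
\end{array}
\end{equation}
The coefficients are real and satisfy
\begin{equation}\label{H}
\begin{array}{lll}
a\in L^{r_a}(0,T;L^{q_a}(\Omega)),&\frac2{r_a}+\frac n{q_a}=2,&1<r_a<\infty,\\[3pt]
A\in L^{n+2}(Q;\R^n),\\[3pt]
b\in L^{r_b}(0,T;L^{q_b}(\Gamma)),&\frac2{r_b}+\frac{n-1}{q_b}=1,&2\le r_b<\infty.
\end{array}
\end{equation}
These norms are invariant under the parabolic scaling of the equation. Condition \eqref{H} covers $a\in L^\infty(0,T;L^q(\Omega))$ for every $q>n/2$, and $b\in L^\infty(0,T;L^q(\Gamma))$ for every $q>n-1$. For example, the heat transfer coefficient may have a moving singularity $\pm|x-x_0(t)|^{-\beta}$ with $\beta<1$.

The Carleman inequality concerns the system
\begin{equation}\label{gen}
\begin{array}{ll}
-\psi_t-\Delta\psi=F_1+\dv F_2&\text{in }Q,\\
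(\nabla\psi+F_2)\cdot\nu=F_3&\text{on }\Sigma.
\end{array}
\end{equation}
We also treat the semi-linear problem
\begin{equation}\label{semi}
\begin{array}{ll}
y_t-\Delta y+F(x,t,y,\nabla y)=g&\text{in }Q,\\
\partial_\nu y+G(x,t,y)=f1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{array}
\end{equation}
All solutions are weak solutions in $\mathcal V=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$.

\begin{definition}
A function $f\in L^2(\gamma\times(0,T))$ is a \emph{null control} for \eqref{lin} or \eqref{semi} if that system has a solution with $y(T)=0$.
\end{definition}

Our starting point is the paper of Villa \cite{Villa}. It states an $L^2$ Carleman inequality for \eqref{gen} with observation on $\gamma$. It applies the inequality to bounded $a,b$ and Lipschitz $A$, and to a Lipschitz nonlinearity $F(y)$ with a linear boundary condition. The method goes back to Fursikov and Imanuvilov \cite{FI}. For distributed controls, Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite{FGGP} treat Fourier conditions with $a,A,b\in L^\infty$, as well as slightly superlinear interior and boundary nonlinearities.

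Unbounded coefficients are considered, under Dirichlet conditions, by Imanuvilov and Yamamoto \cite{IY}. In the scale $L^\infty(0,T;L^q(\Omega))$ they need $q>2n/3$ for the potential and $q>2n$ for the drift. Le Balc'h and Thabouti \cite{LT} recently lowered the first condition to $q>(n+1)/2$ for time-independent potentials. Each of these Lebesgue classes is strictly contained in \eqref{H}. To our knowledge, null controllability under \eqref{H} has not been proved before.

Critical coefficients are familiar in unique continuation; for parabolic equations see Escauriaza and Vega \cite{EV} and Koch and Tataru \cite{KT}. Those results concern interior uniqueness, and we borrow several ideas from that subject.
\begin{itemize}
\item Restriction theorems give $L^p$ inequalities with linear weights, as in Kenig, Ruiz and Sogge \cite{KRS}. We use a dyadic form of this argument, as in Haberman \cite{Hab}.
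\item An $L^2$ inequality allows such estimates to be glued over small cells; compare \cite{KT} and Dehman, Ervedoza and Thabouti \cite{DET}.
\item A critical drift is absorbed by adapting the weight to the solution. This is Wolff's argument \cite{Wolff}. Caro, Ervedoza and Thabouti \cite{CET} made it quantitative for elliptic equations.
\end{itemize}
The additional point here is the boundary. In a layer whose width is the inverse of the Carleman parameter, the energy of the solution is controlled with no loss of powers of that parameter. This rests on a discussion of normal roots of the kind used by Lebeau and Robbiano \cite{LR}. We then show that a source supported in the layer is harmless in the interior, because the gradient of the weight is transversal to $\Gamma$.

\subsection{Main results}

To keep this transversality on all of $\Gamma$, we take the maximum of two weights.

\begin{lemma}\label{weight}
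There are functions $\eta_1,\eta_2,\chi_1,\chi_2$, smooth near $\overline\Omega$, with the following properties, where $\eta=\max\{\eta_1,\eta_2\}$ and $K_i=\overline\Omega\cap\supp\chi_i$:
\begin{enumerate}
\item[(i)] $\eta>0$ on $\overline\Omega$, and $\nabla\eta_i\ne0$ on $K_i$;
\item[(ii)] $\chi_i=1$ near $\{x\in\overline\Omega:\eta_i(x)=\eta(x)\}$;
\item[(iii)] $\partial_\nu\eta_1<0$ on $\Gamma$;
\item[(iv)] $K_2\cap\Gamma\subset\gamma$, and $\partial_\nu\eta_2>0$ on $K_2\cap\Gamma$.
\end{enumerate}
\end{lemma}

For $s,\lambda>0$ and $m\in\R$ put
\[
\alpha=\frac{e^{2\lambda\|\eta\|_\infty}-e^{\lambda\eta}}{t(T-t)},\qquad
\xi=\frac{e^{\lambda\eta}}{t(T-t)},\qquad
\varrho_m=(s\xi)^{-m}e^{s\alpha}.
\]
Fix exponents with
\begin{equation}\label{pairs}
\frac2r+\frac nq=\frac n2,\quad 2<r<\infty,\qquad\qquad
\frac2{\bar r}+\frac{n-1}{\bar q}=\frac n2,\quad 2<\bar r\le4.
\end{equation}
We write $\|\cdot\|_{r,q}$ for the $L^r_tL^q_x$ norm in the interior and $|\cdot|_{r,q}$ for the same norm on the boundary. A single index means that the two exponents agree. Primes on exponents denote conjugates.

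\begin{theorem}\label{carleman}
There is $\lambda_*(\Omega,\gamma)$ with the following property. For $\lambda\ge\lambda_*$ and $m\in\R$ there are $s_*$ and $C$, depending only on $\Omega,\gamma,\lambda,m,r,\bar r$, such that for $s\ge s_*(T+T^2)$ every solution $\psi\in\mathcal V$ of \eqref{gen} satisfies
\begin{align*}
&\|\varrho_m^{-1}\psi\|_{r,q}+|\varrho_m^{-1}\psi|_{\bar r,\bar q}
+\|\varrho_{m+3/4}^{-1}\psi\|_2+\|\varrho_{m-1/4}^{-1}\nabla\psi\|_2+|\varrho_{m+1/2}^{-1}\psi|_2\\
&\quad\le C\Big(\|\varrho_m^{-1}F_1^\sharp\|_{r',q'}+\|\varrho_{m-3/4}^{-1}F_1^\flat\|_2+\|\varrho_{m+1/4}^{-1}F_2\|_2\\
&\hspace{2.2cm}+|\varrho_m^{-1}F_3^\sharp|_{\bar r',\bar q'}+|\varrho_{m-1/2}^{-1}F_3^\flat|_2
+\|\varrho_{m+1/2}^{-1}\psi\|_{L^2(\gamma\times(0,T))}\Big).
\end{align*}
Here $F_1=F_1^\sharp+F_1^\flat$ and $F_3=F_3^\sharp+F_3^\flat$ are any splittings with $F_1^\sharp\in L^{r'}_tL^{q'}_x$, $F_3^\sharp\in L^{\bar r'}_tL^{\bar q'}_x$, and $F_1^\flat,F_2,F_3^\flat$ are in $L^2$.
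\end{theorem}

For $m=3/4$, the $L^2$ terms in $\nabla\psi$, $F_1^\flat$ and $F_2$ carry the same powers of $s\xi$ as in \cite{Villa}. The new feature is that the four mixed norms all carry one and the same weight. We do not track the dependence on $\lambda$.

Given $\varepsilon_0>0$, any coefficients satisfying \eqref{H} can be split by truncation as $a=a_0+a_1$, $A=A_0+A_1$, $b=b_0+b_1$, where
\begin{equation}\label{split}
\|a_0\|_{r_a,q_a}+\|A_0\|_{n+2}+|b_0|_{r_b,q_b}\le\varepsilon_0,\qquad
\|a_1\|_\infty^{2/3}+\|A_1\|_\infty^2+|b_1|_\infty\le M
\end{equation}
for some finite $M$.

\begin{theorem}\label{obs}
There are $\varepsilon_0>0$ and $C$, depending only on $\Omega,\gamma,r_a,r_b$, such that under \eqref{H} and \eqref{split} every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\|p(0)\|_{L^2(\Omega)}\le e^{C(1+1/T+M)}\|p\|_{L^2(\gamma\times(0,T))}.
\end{equation}
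Hence, for all coefficients satisfying \eqref{H}, all $T>0$ and all $y_0\in L^2(\Omega)$, system \eqref{lin} with $g=0$ has a null control of norm at most $e^{C(1+1/T+M)}\|y_0\|_{L^2(\Omega)}$.
\end{theorem}

\begin{theorem}\label{control}
Let $F$ and $G$ be Carath\'eodory functions with
\[
|F(x,t,y,z)|\le\bar a(x,t)|y|+\bar A(x,t)|z|,\qquad |G(x,t,y)|\le\bar b(x,t)|y|,
\]
where $\bar a,\bar A,\bar b\ge0$ have the integrability in \eqref{H}. There is $s_0(\Omega,\gamma,r_a,r_b)$ such that the following holds for $T>0$, $s\ge s_0$ and $\rho=e^{s/(T-t)}$. If $y_0\in L^2(\Omega)$ and $\rho^8g\in L^2(Q)$, then \eqref{semi} has a null control $f$ and a corresponding solution $y$ with
\begin{equation}\label{bound}
\|\rho f\|_{L^2(\gamma\times(0,T))}+\|\rho y\|_2\le C\big(\|y_0\|_{L^2(\Omega)}+\|\rho^8g\|_2\big),
\end{equation}
where $C$ does not depend on $y_0$ or $g$.
\end{theorem}

In particular, Theorem \ref{control} covers Lipschitz functions $F(y,\nabla y)$ and $G(y)$ vanishing at the origin, two cases left aside in \cite{Villa}. Unlike the weights there, ours in \eqref{bound} depend only on time, and the weight on $g$ has a larger exponent than the weight on $y$.

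Section 2 proves Theorem \ref{carleman}, and Section 3 proves Theorems \ref{obs} and \ref{control}. Section 4 shows that \eqref{obsineq} fails for supercritical norms of $a$ or $A$.

\section{Preliminary}

We reverse time and work with $L=\partial_t-\Delta$. We say that $u$ \emph{has data} $(F_1,F_2,F_3)$ if
\[
\iint(-u\phi_t+\nabla u\cdot\nabla\phi)=\iint(F_1\phi-F_2\cdot\nabla\phi)+\iint_\Gamma F_3\phi
\]
for all $\phi$ that are $C^1$ up to $\Gamma$ and compactly supported in time. For $\chi$ of class $C^1$, the function $\chi u$ then has data
\begin{equation}\label{product}
\big(\chi F_1-F_2\cdot\nabla\chi+\chi_tu-\nabla\chi\cdot\nabla u,\ \ \chi F_2-u\nabla\chi,\ \ \chi F_3\big).
\end{equation}

Let $q_*=2(n+2)/n$, so that $(q_*,q_*)$ satisfies the first condition in \eqref{pairs}. For $N\ge1$ define
\begin{align*}
\|h\|_Y&=\|h\|_{r,q}+\|h\|_{q_*}+N^{3/4}\|h\|_2,&
|h|_Z&=|h|_{\bar r,\bar q}+N^{1/2}|h|_2,\\
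\|h\|_{\mathcal E}&=\|h\|_{\infty,2}+\|\nabla h\|_2+N\|h\|_2.
\end{align*}
The corresponding norms for sources are
\begin{align*}
\|h\|_{Y'}&=\inf_{h=h_1+h_2+h_3}\big(\|h_1\|_{r',q'}+\|h_2\|_{q_*'}+N^{-3/4}\|h_3\|_2\big),\\
|h|_{Z'}&=\inf_{h=h_1+h_2}\big(|h_1|_{\bar r',\bar q'}+N^{-1/2}|h_2|_2\big).
\end{align*}
The norms $Y,Y',Z,Z'$ are monotone in the modulus of the function. Constants never depend on $N$. All exponents in $Y$ are at least $2$. So for sets $Q_j$ of bounded overlap and $h_j$ supported in $Q_j$, Minkowski's inequality gives
\begin{equation}\label{square}
\Big\|\sum_jh_j\Big\|_Y^2\le C\sum_j\|h_j\|_Y^2,\qquad\sum_j\|1_{Q_j}h\|_{Y'}^2\le C\|h\|_{Y'}^2.
\end{equation}
The same holds for each Lebesgue norm appearing in $Y,Z$, and in $Y',Z'$, respectively.

The Gagliardo--Nirenberg and trace inequalities \cite[Ch.~II]{LSU} read
\[
\|h\|_{L^q(\Omega)}\le C\|h\|_{H^1}^{2/r}\|h\|_{L^2}^{1-2/r},\qquad
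\|h\|_{L^{\bar q}(\Gamma)}\le C\|h\|_{H^1}^{2/\bar r}\|h\|_{L^2}^{1-2/\bar r}.
\]
On any time interval they imply
\begin{equation}\label{embed}
\|h\|_Y+|h|_Z\le C\|h\|_{\mathcal E}.
\end{equation}
By the energy identity and density of $L^2$ data, the problem for $L+N^2$ with data $(F_1,F_2,F_3)$ and initial value $w_0$ therefore has a unique solution in $\mathcal V$, and
\begin{equation}\label{energy}
\|w\|_{\mathcal E}\le C\big(\|w_0\|_{L^2(\Omega)}+\|F_1\|_{Y'}+\|F_2\|_2+|F_3|_{Z'}\big).
\end{equation}
The same approximation justifies the energy and duality identities below.

We use two results from harmonic analysis.

\begin{proposition}[Stein--Tomas, {\cite[Ch.~IX]{Stein}}]\label{ST}
If $2(n+1)/(n-1)\le q\le\infty$, then $\|\widehat{h\,dS}\|_{L^q(\R^n)}\le C\|h\|_{L^2(\mathbb S^{n-1})}$.
\end{proposition}

Let $\phi\in L^2(\R^n)$ have spectrum in $\{\omega:||\omega|^2-\Lambda|\le\epsilon\Lambda\}$, with $\Lambda>0$ and $\epsilon\le1/2$. Polar coordinates, Cauchy--Schwarz and interpolation with $L^2$ turn Proposition \ref{ST} into
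\begin{equation}\label{shell}
\|\phi\|_{L^q}\le C\Lambda^{\frac n2(\frac12-\frac1q)}\epsilon^{\min\{\frac12,\frac{n+1}2(\frac12-\frac1q)\}}\|\phi\|_{L^2},\qquad 2\le q\le\infty.
\end{equation}

\begin{proposition}[Wolff, {\cite[Lemma 1]{Wolff}}]\label{W}
Let $\mu\neq0$ be a finite positive measure with compact support in $\R^d$, and put $d\mu_k=e^{k\cdot x}d\mu$. Let $\mathcal B\subset\R^d$ be a convex body. There are points $k_j\in\mathcal B$ and pairwise disjoint convex sets $E_j$ such that
\[
\mu_{k_j}(E_j)\ge\tfrac12\mu_{k_j}(\R^d),\qquad\sum_j|E_j|^{-1}\ge c_d|\mathcal B|.
\]
\end{proposition}

Finally we need the classical $L^2$ inequality for a family of weights. Let $I\subset\R$ be a compact set and $I'$ its open $1/N$-neighbourhood. Put
\[
\Phi_i=\theta(t)e^{\lambda\eta_i(x)}+k\cdot x+\theta_0(t),\qquad\Phi=\max\{\Phi_1,\Phi_2\},
\]
where $\theta,\theta_0$ are smooth and, on $I'$,
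\begin{equation}\label{adm}
\tfrac N4\le\theta\le4N,\quad|k|\le\kappa N,\quad|\theta'|+|\theta_0'|\le\kappa N^2,\quad|\theta''|+|\theta_0''|\le\kappa N^3.
\end{equation}
Let $U_i$ be a small neighbourhood of $K_i$ in $\R^n$, on whose closure $\nabla\eta_i\ne0$.

\begin{lemma}\label{L2}
There is $\lambda_*$ such that for $\lambda\ge\lambda_*$, for $\kappa$ small and $N$ large in terms of $\lambda$, and under \eqref{adm},
\[
N^{3/2}\|e^{\Phi_i}v\|_2+N^{1/2}\|e^{\Phi_i}\nabla v\|_2\le C\|e^{\Phi_i}Lv\|_2
\]
whenever $v\in L^2$ has compact support in $U_i\times I'$ and $Lv\in L^2(\R^{n+1})$.
\end{lemma}

The proof is recalled in the appendix.

\subsection{Proof of Theorem \ref{carleman}}

The theorem will follow from a version with a fixed parameter $N$. Set
\begin{align*}
X(u)&=\|e^\Phi u\|_Y+N^{-1/4}\|e^\Phi\nabla u\|_2,\qquad
\mathcal O=N^{1/2}\|e^\Phi u\|_{L^2(\gamma\times I)},\\
S&=\|e^\Phi F_1\|_{Y'}+\|e^\Phi F_2\|_2+N\|e^\Phi F_2\|_{Y'}+|e^\Phi F_3|_{Z'}.
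\end{align*}

\begin{proposition}\label{fixed}
For $\lambda\ge\lambda_*$ there are $\kappa>0$, $N_0$ and $C$ such that the following holds if $N\ge N_0$ and \eqref{adm} is satisfied. Let $u\in C(\R;L^2(\Omega))\cap L^2(\R;H^1(\Omega))$ have data $(F_1,F_2,F_3)$, and suppose that $u$ and the data vanish for $t\notin I$. Then
\begin{equation}\label{main}
X(u)+|e^\Phi u|_Z\le C(S+\mathcal O).
\end{equation}
\end{proposition}

We first prove two lemmas for an affine weight $\ell=\zeta\cdot x+\zeta_0t+\mathrm{const}$ such that
\begin{equation}\label{affine}
|\zeta|\le C_0N,\qquad N^2/C_0\le\Lambda:=|\zeta|^2+\zeta_0\le C_0N^2.
\end{equation}
In both, constants may depend on $C_0$. The operator $P=e^\ell Le^{-\ell}$ has symbol
\[
\sigma(\omega,\tau)=i(\tau+2\zeta\cdot\omega)+|\omega|^2-\Lambda.
\]
Let $\Pi$ and $R$ be the Fourier multipliers $1_{\{|\sigma|\le N^{3/2}\}}$ and $\sigma^{-1}1_{\{|\sigma|>N^{3/2}\}}$. Then $PR=RP=1-\Pi$.

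\begin{lemma}\label{whole}
On $\R^{n+1}$ let $H=H_1+\dv H_2+H_4$. Suppose that $H_4$ is zero, or is supported in a slab $\{|(x-x_0)\cdot e|\le C_0/N\}$ with $|e|=1$ and $|\zeta\cdot e|\ge N/C_0$. Put
\[
[H]=\|H_1\|_{Y'}+\|H_2\|_2+N\|H_2\|_{Y'}+N^{-1}\|H_4\|_2.
\]
For large $N$,
\[
\|RH\|_Y+N^{-1/4}\|\nabla RH\|_2+N^{-3/4}\|\Pi H\|_2\le C[H],\qquad
\|\Pi h\|_Y\le CN^{3/4}\|h\|_2.
\]
\end{lemma}

\begin{proof}
Let $\mu$ run through the numbers $2^lN^{3/2}\le\Lambda/2$, $l\ge0$. The largest one, $\mu_*$, is at least $\Lambda/4$.

\emph{The region $|\sigma|>\mu_*$.} Let $\sigma_0=i\tau+|\omega|^2+N^2$ and $\|h\|_{\mathcal H}=\||\sigma_0|^{1/2}\hat h\|_2$. Sobolev's inequality in $x$, followed by its Hilbert-valued version in $t$, gives
\[
\|h\|_{r,q}\le C\big\||\tau|^{1/2-1/r}|\omega|^{2/r}\hat h\big\|_2\le C\|h\|_{\mathcal H}.
\]
The same is true for $(q_*,q_*)$. Hence $\|h\|_Y+\|\nabla h\|_2+N\|h\|_2\le C\|h\|_{\mathcal H}$, and by duality $\||\sigma_0|^{-1/2}\hat H\|_2\le C[H]$. In particular $\hat H\in L^2_{\rm loc}$, so the multipliers are well defined. Since $|\sigma-\sigma_0|\le\frac12|\sigma_0|+CN^2$, we have $|\sigma_0|\le C|\sigma|$ in this region. The corresponding part of $RH$ therefore has $\mathcal H$ norm at most $C[H]$.

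\emph{The region $|\sigma|\le\mu_*$.} Here $|\omega|\le CN$. Let $\Pi_\mu$ be the multiplier $1_{\{|\sigma|\le\mu\}}$. The substitution $x\mapsto x+2t\zeta$ preserves mixed norms, and moves the spectrum of $\Pi_\mu h$ into $\{|\tau|\le\mu,\ ||\omega|^2-\Lambda|\le\mu\}$. Apply \eqref{shell} at each time, and then Bernstein's inequality in $t$. As $\frac12-\frac1q=\frac2{nr}$, we obtain
\[
\|\Pi_\mu h\|_{r,q}\le C\Lambda^{1/r}(\mu/\Lambda)^{\min\{\frac12,\frac{n+1}{nr}\}}\mu^{1/2-1/r}\|h\|_2.
\]
The number $\min\{\frac12,\frac{n+1}{nr}\}-\frac1r$ is positive because $2<r<\infty$. So for some $\epsilon>0$,
\begin{equation}\label{dyadic}
\|\Pi_\mu h\|_Y\le C\mu^{1/2}c_\mu\|h\|_2,\qquad
c_\mu=\Big(\frac\mu{N^2}\Big)^\epsilon+\Big(\frac{N^{3/2}}\mu\Big)^{1/2},\qquad\sum_\mu c_\mu\le C.
\end{equation}

Next fix $\tau$ and the components of $\omega$ orthogonal to $e$. The condition $|\operatorname{Im}\sigma|\le\mu$ confines $\omega\cdot e$ to an interval of length $C\mu/N$. By Cauchy--Schwarz and Plancherel, the $L^2$ norm of $\Pi_\mu h$ on each hyperplane $\{x\cdot e=\mathrm{const}\}$ is at most $C(\mu/N)^{1/2}\|h\|_2$. Its $L^2$ norm on the slab is thus at most $C\mu^{1/2}N^{-1}\|h\|_2$.

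The duals of this bound and of \eqref{dyadic} give
\[
\|\Pi_\mu H\|_2\le C\mu^{1/2}[H].
\]
Hence the part of $RH$ with spectrum in $\{\mu/2<|\sigma|\le\mu\}$ has $L^2$ norm at most $C\mu^{-1/2}[H]$. By \eqref{dyadic}, its $Y$ norm is at most $Cc_\mu[H]$. We sum over $\mu$, and use $|\omega|\le CN$ for the gradient. The assertions on $\Pi$ are the case $\mu=N^{3/2}$.
\end{proof}

\begin{lemma}\label{half}
Let $u\in L^2_tH^1_x$ have bounded support and $L^2$ data $(F_1,F_2,0)$ in the half-space $\{x_n>0\}$. Then
\[
N\|e^\ell u\|_{L^2(0<x_n<5/N)}\le C\big(N^{-1}\|e^\ell F_1\|_2+\|e^\ell F_2\|_2+N^{1/2}\|e^\ell u\|_{L^2(x_n=0)}\big).
\]
If $\zeta_n\ge N/C_0$, the last term can be omitted.
\end{lemma}

\begin{proof}
Let a hat denote multiplication by $e^{\zeta'\cdot x'+\zeta_0t}$ followed by the Fourier transform in $(x',t)$. Define $z$ and $\langle z\rangle$ by
\[
z^2=i\tau-\zeta_0-(i\omega'-\zeta')\cdot(i\omega'-\zeta'),\qquad\operatorname{Re}z\ge0,\qquad\langle z\rangle=N+|z|.
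\]
We have $\operatorname{Re}(z^2)\ge|\omega'|^2-CN^2$ and $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}(z^2)$. Therefore
\begin{equation}\label{root}
|\omega'|\le C\langle z\rangle,\qquad\langle z\rangle\le C(N+\operatorname{Re}z).
\end{equation}
Write $x$ for $x_n$, and fix $0<y<5/N$. Let $\phi$ be a continuous solution of $-\phi''+z^2\phi=\delta_y$ on $(0,\infty)$. Since $\hat u$ has bounded support in $x$, the weak formulation gives
\begin{equation}\label{rep}
\hat u(y)=\phi'(0)\hat u(0)+\int_0^\infty\Big[\big(\hat F_1+(i\omega'-\zeta')\cdot\hat F_2'\big)\phi-\hat F_{2,n}\phi'\Big]dx,
\end{equation}
where $F_2=(F_2',F_{2,n})$. Put $z_0=\zeta_n/2$ if $\zeta_n\ge N/C_0$, and $z_0=2C_0N$ otherwise. We choose $\phi$ as follows.
\begin{enumerate}
\item[(a)] If $\operatorname{Re}z\ge z_0$, let $\phi=(e^{-z|x-y|}+e^{-z(x+y)})/(2z)$. Then $\phi'(0)=0$, and $\operatorname{Re}z+\zeta_n\ge\frac12\operatorname{Re}z\ge c\langle z\rangle$.
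\item[(b)] If $\operatorname{Re}z<z_0$ and $\zeta_n\ge N/C_0$, let $\phi=-1_{\{x>y\}}z^{-1}\sinh(z(x-y))$. Then $\phi'(0)=0$, $\langle z\rangle\le CN$ and $\zeta_n-\operatorname{Re}z\ge cN$.
\item[(c)] Otherwise let $\phi=-1_{\{x<y\}}z^{-1}\sinh(z(y-x))$. Then $\langle z\rangle\le CN$ and $|\phi'(0)|\le C$.
\end{enumerate}
The factor $e^{\zeta_n(y-x)}$ is bounded for $0<x<y$. So in all three cases
\[
e^{\zeta_n(y-x)}\big(\langle z\rangle|\phi(x)|+|\phi'(x)|\big)\le Ce^{-c\langle z\rangle|x-y|}.
\]
By \eqref{root} and \eqref{rep},
\[
e^{\zeta_ny}|\hat u(y)|\le C|\phi'(0)\hat u(0)|+C\int_0^\infty e^{-cN|x-y|}e^{\zeta_nx}\big(N^{-1}|\hat F_1|+|\hat F_2|\big)\,dx.
\]
Young's inequality and Plancherel's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
In Steps 1--4 we fix $i\in\{1,2\}$ and write $\Phi$ for $\Phi_i$, also in $X,S,\mathcal O$. In those steps we assume that $u$ and its data are supported in $K_i\times I$. Let $d(x)=\operatorname{dist}(x,\Gamma)$ and $D_l=\{x\in\Omega:d(x)<l/N\}$.

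\medskip\noindent\textbf{Step 1: cells.}
Take a grid with mesh $N^{-1/2}$ in $x$ and $N^{-3/2}$ in $t$, and let $Q_j$ be its boxes dilated by a factor $3$. Choose $\pi_j,\tilde\pi_j\in C_c^\infty(Q_j)$ with values in $[0,1]$, such that $\sum\pi_j=1$ and $\tilde\pi_j=1$ near $\supp\pi_j$. We may assume that both families satisfy
\[
|\nabla\pi_j|\le CN^{1/2},\qquad|\Delta\pi_j|+|\partial_t\pi_j|\le CN^{3/2}.
\]
We keep only the cells that meet $K_i\times I$. For large $N$ they lie in $U_i\times I'$.

Let $\ell_j$ be the first order Taylor polynomial of $\Phi$ at the centre of $Q_j$. For small $\kappa$ it satisfies \eqref{affine}. Since $|D_x^2\Phi|\le CN$, $|\nabla\Phi_t|\le CN^2$ and $|\Phi_{tt}|\le CN^3$,
\begin{equation}\label{freeze}
|\Phi-\ell_j|\le C\quad\text{on }Q_j.
\end{equation}
Let $P_j,\Pi_j,R_j$ be the operators attached to $\ell_j$.

Call $Q_j$ a \emph{boundary cell} if it meets $(K_i\cap D_4)\times I$. For such a cell pick $x_j\in\Gamma$ within distance $CN^{-1/2}$ of its spatial projection. Take coordinates centred at $x_j$ with $e_n=-\nu(x_j)$. In the cell, $\Omega=\{x_n>\phi_j(x')\}$, where
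\begin{equation}\label{flat}
|\phi_j|\le C/N,\qquad|\nabla\phi_j|\le CN^{-1/2}.
\end{equation}
By Lemma \ref{weight}, for small $\kappa$ and large $N$ we have the following. If $i=1$, then $\partial_n\ell_j\ge cN$. If $i=2$, then $\partial_n\ell_j\le-cN$, and the cell meets $\Gamma\times\R$ only in $\gamma\times\R$.

\medskip\noindent\textbf{Step 2: the $L^2$ norm in the layer.}
We claim that
\begin{equation}\label{layer}
N\|e^\Phi u\|_{L^2(D_4\times I)}\le CS_1,\qquad S_1:=S+\mathcal O+N^{-1/4}X(u).
\end{equation}
Let $w$ solve the problem for $L+N^2$ with data $(e^\Phi F_1,0,e^\Phi F_3)$, with $w=0$ at early times. By \eqref{energy}, $\|w\|_{\mathcal E}\le CS$. By \eqref{product}, on $\Omega\times I'$ the function $v=u-e^{-\Phi}w$ has data $(\tilde F_1,\tilde F_2,0)$ with
\[
N^{-1}\|e^\Phi\tilde F_1\|_2+\|e^\Phi\tilde F_2\|_2\le CS.
\]
In a boundary cell use the variables $(x',x_n-\phi_j(x'))$. This change preserves volume, and its differential is the identity up to $O(N^{-1/2})$. It maps $D_4$ into $\{0<x_n<5/N\}$. By \eqref{flat}, it changes $\ell_j$ by a bounded amount. In the new variables $\pi_jv$ has half-space data $(F_1^j,F_2^j,0)$, supported in the image of the cell, with
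\[
N^{-1}|F_1^j|+|F_2^j|\le C\big(N^{-1}|\tilde F_1|+|\tilde F_2|+N^{1/2}|v|+N^{-1/2}|\nabla v|\big).
\]
The error in the principal part has been put into $F_2^j$.

Apply Lemma \ref{half}, without its last term when $i=1$. Use \eqref{freeze} and add the squares over the boundary cells. This bounds $N\|e^\Phi v\|_{L^2((K_i\cap D_4)\times I)}$ by a constant times
\[
S+N^{1/2}\|e^\Phi v\|_2+N^{-1/2}\|e^\Phi\nabla v\|_2+N^{1/2}\|e^\Phi v\|_{L^2(\gamma\times I')}.
\]
By \eqref{embed}, replacing $v$ by $u$ in any of these terms costs at most $CS$. This proves \eqref{layer}.

\medskip\noindent\textbf{Step 3: the energy in the layer.}
Let $\vartheta$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $\chi=\vartheta(Nd)e^\Phi$ and $h=\chi u$. Testing the equation with $\chi^2u$ gives
\begin{align*}
\frac12\frac d{dt}\int_\Omega h^2+\int_\Omega|\nabla h|^2
={}&\int_\Omega(\chi\chi_t+|\nabla\chi|^2)u^2\\
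&+\int_\Omega\big(\chi F_1h-F_2\cdot(\chi\nabla h+h\nabla\chi)\big)+\int_\Gamma\chi F_3h.
\end{align*}
Here $|\chi_t|+N|\nabla\chi|\le CN^2e^\Phi1_{D_4}$. By \eqref{embed} and \eqref{layer}, $\|h\|_{\mathcal E}^2\le CS_1^2+CS\|h\|_{\mathcal E}$. Thus $\|h\|_{\mathcal E}\le CS_1$.

The cut-off $\vartheta_N=\vartheta(2Nd)$ vanishes outside $D_2$, and $h=e^\Phi u$ on $D_2$. Put $F_4=2\nabla\vartheta_N\cdot\nabla u+u\Delta\vartheta_N$. Then
\begin{equation}\label{near}
X(\vartheta_Nu)+|e^\Phi u|_Z+N^{-1}\|e^\Phi F_4\|_2\le C\|h\|_{\mathcal E}\le CS_1.
\end{equation}

\medskip\noindent\textbf{Step 4: the interior.}
Extend $u^\circ=(1-\vartheta_N)u$ by zero. On $\R^{n+1}$ we have $Lu^\circ=F_1^\circ+\dv F_2^\circ+F_4$, where
\[
F_1^\circ=(1-\vartheta_N)F_1+F_2\cdot\nabla\vartheta_N,\qquad F_2^\circ=(1-\vartheta_N)F_2.
\]
Define
\[
H^j=e^{\ell_j}\pi_j(F_1^\circ-\nabla\ell_j\cdot F_2^\circ)+\dv(e^{\ell_j}\pi_jF_2^\circ)+e^{\ell_j}\pi_jF_4,
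\]
so that $Lu^\circ=\sum e^{-\ell_j}H^j$. The last term of $H^j$ is non-zero only in boundary cells. There it satisfies the slab condition of Lemma \ref{whole}, with $e=e_n$, by Step 1. From \eqref{square}, \eqref{freeze} and \eqref{near} we get $\sum[H^j]^2\le CS_1^2$.

Put $u_j=e^{-\ell_j}R_jH^j$ and $\tilde u=\sum\tilde\pi_ju_j$. Lemma \ref{whole} and \eqref{square} give $X(\tilde u)\le CS_1$. The remainder $v=u^\circ-\tilde u$ has compact support in $U_i\times I'$, and
\[
Lv=\sum_j\Big(\tilde\pi_je^{-\ell_j}\Pi_jH^j-(L\tilde\pi_j)u_j+2\nabla\tilde\pi_j\cdot\nabla u_j\Big).
\]
After multiplication by $e^\Phi$, the $j$th term has $L^2$ norm at most
\[
C\big(\|\Pi_jH^j\|_2+N^{3/2}\|R_jH^j\|_2+N^{1/2}\|\nabla R_jH^j\|_2\big)\le CN^{3/4}[H^j].
\]
So $\|e^\Phi Lv\|_2\le CN^{3/4}S_1$. By Lemma \ref{L2}, the function
\[
V=e^\Phi\big(N^{-3/4}|Lv|+N^{3/4}|v|+N^{-1/4}|\nabla v|\big)
\]
satisfies $\|V\|_2\le CS_1$.

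Finally, $h_j=e^{\ell_j}\pi_jv$ equals $R_jP_jh_j+\Pi_jh_j$. By Lemma \ref{whole},
\[
\|h_j\|_Y\le C\big(N^{-3/4}\|P_jh_j\|_2+N^{3/4}\|h_j\|_2\big)\le C\|V\|_{L^2(Q_j)}.
\]
On $K_i\times I$, which contains the support of $u^\circ$, we have $u^\circ=\tilde u+\sum\pi_jv$. Hence $X(u^\circ)\le CS_1$ by \eqref{square}. Together with \eqref{near}, this gives
\[
X(u)+|e^\Phi u|_Z\le C\big(S+\mathcal O+N^{-1/4}X(u)\big).
\]
The quantity $X(u)$ is finite by \eqref{embed}, so the last term is absorbed for large $N$.

\medskip\noindent\textbf{Step 5: joining the two weights.}
Now let $u$ be general and $\Phi=\max\{\Phi_1,\Phi_2\}$. Apply Steps 1--4 to $\chi_iu$ with the weight $\Phi_i\le\Phi$. By Lemma \ref{weight}(ii), $\Phi_i\le\Phi-cN$ on $\overline\Omega\cap\supp\nabla\chi_i$. In view of \eqref{product}, the right-hand side obtained is at most $C(S+\mathcal O+e^{-cN}X(u))$. The same property gives $e^\Phi|u|\le\sum_ie^{\Phi_i}|\chi_iu|$, and likewise for the gradient. Adding the two estimates proves \eqref{main} for large $N$.
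\end{proof}

\begin{proof}[Proof of Theorem \ref{carleman}]
The weights are invariant under $t\mapsto T-t$, so we may work with $u(t)=\psi(T-t)$. We have $-s\alpha=\Phi$ for
\[
\theta=\frac s{t(T-t)},\qquad k=0,\qquad\theta_0=-e^{2\lambda\|\eta\|_\infty}\theta.
\]
If $s\ge s_*(T+T^2)$, then $\theta\ge4s_*$, $|\theta'|\le\theta^2/s_*$ and $|\theta''|\le3\theta^3/s_*^2$.

Choose $0\le\beta\in C_c^\infty(1/2,2)$ with $\sum_j\beta(2^{-j}\,\cdot)=1$ on $(0,\infty)$, and set $\beta_j=\beta(2^{-j}\theta)$. Let $N=2^j$ and $I=\{N/2\le\theta\le2N\}$. Since $|(1/\theta)'|\le1/s_*$, for large $s_*$ we have $I'\subset(0,T)$ and \eqref{adm} holds. Also $N\ge N_0$ whenever $I\ne\emptyset$.

Apply Proposition \ref{fixed} to $\beta_ju$, using $N\|\cdot\|_{Y'}\le N^{1/4}\|\cdot\|_2$ for the term $F_2$. Multiply by $N^m$ and add the squares over $j$ as in \eqref{square}. Since $s\xi$ is comparable to $\theta$, we obtain the stated inequality with one extra term on the right. It comes from $|\beta_j'|\le CN$ and is at most $C\|\varrho_{m+1/4}^{-1}u\|_2$. For large $s_*$ it is absorbed by the finite quantity $\|\varrho_{m+3/4}^{-1}u\|_2$.
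\end{proof}

\section{Null controllability problem}

From now on $\lambda=\lambda_*$, $(r,q)=(2r_a',2q_a')$ and $(\bar r,\bar q)=(2r_b',2q_b')$. These pairs satisfy \eqref{pairs}. H\"older's inequality and \eqref{split} give
\begin{equation}\label{mult}
\begin{aligned}
\|ah\|_{Y'}&\le\big(\varepsilon_0+(M/N)^{3/2}\big)\|h\|_Y,\\
|bh|_{Z'}&\le(\varepsilon_0+M/N)|h|_Z,\\
\|Ah\|_2+N\|A_1h\|_{Y'}&\le\big(\varepsilon_0+2(M/N)^{1/2}\big)\|h\|_Y,\\
\|A\cdot\nabla h\|_{Y'}&\le\big(\varepsilon_0+(M/N)^{1/2}\big)\|\nabla h\|_2.
\end{aligned}
\end{equation}
Take $\varepsilon_0$ small and $N$ a large multiple of $1+M$, and multiply the unknown by $e^{-N^2t}$. By \eqref{embed}, \eqref{energy} and the contraction principle, \eqref{lin} and the time-reversed system \eqref{adj} are well posed in $\mathcal V$. Their evolution over a time $\delta$ has norm at most $Ce^{C(1+M)^2\delta}$ in $L^2(\Omega)$.

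\begin{proof}[Proof of Theorem \ref{obs}]
Let $u(t)=p(T-t)$, and reverse time in the coefficients as well. Then $u$ has data $(-au,Au,-bu)$. In this proof $\|u(t)\|$ is the $L^2(\Omega)$ norm.

\medskip\noindent\textbf{Step 1: a family of weights.}
Consider a subinterval $(t_1,t_2)$ of $(0,T)$ of length $\delta\le1/(1+M)$, and translate it to $(-\delta/2,\delta/2)$. On it,
\begin{equation}\label{growth}
\|u(t')\|\le e^{C_1/\delta}\|u(t)\|\qquad(t\le t').
\end{equation}
Put $E=\max_{\overline\Omega}e^{\lambda\eta}$, $B=16(E+5)$ and $N=D/\delta$. Consider
\[
\Phi=N\big(e^{\lambda\eta}-Bt^2/\delta^2\big)+k\cdot x+k_0t,\qquad
(k,k_0)\in\mathcal B=\{|k|\le\kappa'N,\ |k_0|\le\kappa'N^2\}.
\]
We will fix $D$ large, then $\kappa'$ small, and then $\varepsilon_0$ small. All three depend only on $\Omega,\gamma,r_a,r_b$.

With this order of choices, $N\ge N_0$ and \eqref{adm} holds for $I=[-\delta/3,\delta/3]$. Moreover $|k\cdot x+k_0t|\le N$ on $\overline\Omega\times[t_1,t_2]$. So on this cylinder
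\begin{equation}\label{sizes}
\Phi\le(E+1)N,\qquad\Phi\le-4N\ \text{ if }|t|\ge\delta/4,\qquad\Phi\ge-N\ \text{ if }|t|\le\delta/\sqrt B.
\end{equation}
Let $\vartheta(t)$ be a cut-off supported in $I$, equal to $1$ for $|t|\le\delta/4$, with $|\vartheta'|\le C/\delta$. Put $w=e^\Phi\vartheta u$, and apply Proposition \ref{fixed} to $\vartheta u$. As $M/N\le1/D$, the terms listed in \eqref{mult} are absorbed. For every $(k,k_0)\in\mathcal B$ there remains
\begin{equation}\label{before}
\|w\|_Y\le C\big(N\|A_0w\|_{q_*'}+N^{-3/4}\|e^\Phi\vartheta'u\|_2+N^{1/2}\|w\|_{L^2(\gamma\times I)}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: the choice of $(k,k_0)$.}
We may assume $A_0\vartheta u\not\equiv0$. Extend all functions by zero, and let $w^0$ be $w$ for $(k,k_0)=0$. Apply Proposition \ref{W} in $\R^{n+1}$ to the measure $|A_0w^0|^{q_*'}dx\,dt$ and the body $q_*'\mathcal B$. We obtain points of $\mathcal B$, with associated functions $w^j$, and disjoint sets $E_j$ such that
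\[
\|A_0w^j\|_{q_*'}\le2\|A_0w^j\|_{L^{q_*'}(E_j)},\qquad\sum_j|E_j|^{-1}\ge cN^{n+2}.
\]
Here $c>0$ depends on $\kappa'$ but not on $\varepsilon_0$. Since $\sum_j\int_{E_j}|A_0|^{n+2}\le\varepsilon_0^{n+2}$, some $j$ satisfies
\[
|E_j|\int_{E_j}|A_0|^{n+2}\le\frac{2\varepsilon_0^{n+2}}{cN^{n+2}}.
\]
Now $1/q_*'=2/(n+2)+1/q_*$. For this $j$, H\"older's inequality gives
\[
N\|A_0w^j\|_{q_*'}\le2N|E_j|^{1/(n+2)}\|A_0\|_{L^{n+2}(E_j)}\|w^j\|_{q_*}\le C\varepsilon_0\|w^j\|_Y.
\]
With this weight, the first term on the right of \eqref{before} is absorbed for small $\varepsilon_0$.

Using \eqref{sizes} and \eqref{growth} in what is left, we find
\[
\|u(t_2)\|\le Ce^{2C_1/\delta}\big(e^{-3N}\|u(t_1)\|+\delta^{-1/2}e^{(E+2)N}\|u\|_{L^2(\gamma\times(t_1,t_2))}\big).
\]
The constants $C,C_1$ here do not depend on $D$. So we may assume $C\delta^{-1}e^{2C_1/\delta}\le e^N$ for all $\delta\le1$. With $\beta=E+3$ this yields
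\begin{equation}\label{onestep}
e^{-\beta D/\delta}\|u(t_2)\|\le e^{-(\beta+1)D/\delta}\|u(t_1)\|+\delta^{1/2}\|u\|_{L^2(\gamma\times(t_1,t_2))}.
\end{equation}

\medskip\noindent\textbf{Step 3: summation.}
We use Miller's telescoping argument \cite{Miller}. Let
\[
\delta_j=\delta_0\Big(\frac\beta{\beta+1}\Big)^j,\qquad
\sum_{j\ge0}\delta_j=(\beta+1)\delta_0=\min\Big\{T,\frac1{1+M}\Big\}.
\]
Put $\tau_0=T$ and $\tau_{j+1}=\tau_j-\delta_j$. Since $(\beta+1)/\delta_j=\beta/\delta_{j+1}$, the inequalities \eqref{onestep} on the intervals $(\tau_{j+1},\tau_j)$ telescope. As $\|u(t)\|$ is bounded and $\sum\delta_j\le1$, Cauchy--Schwarz gives
\[
e^{-\beta D/\delta_0}\|u(T)\|\le\|u\|_{L^2(\gamma\times(0,T))}.
\]
This is \eqref{obsineq}.

For $g=0$, solutions of \eqref{lin} and \eqref{adj} satisfy
\[
\langle y(T),p(T)\rangle=\langle y_0,p(0)\rangle+\iint_{\gamma\times(0,T)}fp.
\]
By \eqref{obsineq}, the functional $p|_{\gamma\times(0,T)}\mapsto-\langle y_0,p(0)\rangle$ is well defined and bounded. Its Riesz representative is the required null control.
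\end{proof}

We add the source $g$ by the method of Liu, Takahashi and Tucsnak \cite{LTT}.

\begin{proposition}\label{source}
Assume \eqref{H} and \eqref{split}. Let $s_0$ be the constant $C$ in \eqref{obsineq}, let $s\ge s_0$ and put $\rho=e^{s/(T-t)}$. If $y_0\in L^2(\Omega)$ and $\rho^8g\in L^2(Q)$, then \eqref{lin} has a null control satisfying \eqref{bound}. The constant depends on the coefficients only through $M$ and the exponents.
\end{proposition}

\begin{proof}
Let $T_j=T-2^{-j}T$ and $I_j=(T_j,T_{j+1})$, of length $\delta_j=2^{-j-1}T$. On $I_j$ we let $y$ be the sum of two solutions. The first starts from $y(T_j)$, has no source, and is driven to zero by Theorem \ref{obs}. The second starts from zero, and has source $g$ and no control.

Then $\|y(T_{j+1})\|_{L^2(\Omega)}\le C\|g\|_{L^2(\Omega\times I_j)}$. Consequently, for $j\ge1$,
\[
\|f\|_{L^2(\gamma\times I_j)}+\|y\|_{L^2(\Omega\times I_j)}\le Ce^{s_0/\delta_j}\|g\|_{L^2(\Omega\times(I_{j-1}\cup I_j))}.
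\]
For $j=0$ the left side is at most $C(\|y_0\|_{L^2(\Omega)}+\|g\|_2)$. We have $\rho\le e^{s/\delta_j}$ on $I_j$, and $\rho^8\ge e^{2s/\delta_j}$ on $I_{j-1}\cup I_j$. Adding squares gives \eqref{bound}. Finally, $y\in\mathcal V$ and $\rho y\in L^2(Q)$ force $y(T)=0$.
\end{proof}

\subsection{The semi-linear case}

\begin{proof}[Proof of Theorem \ref{control}]
Let $\mathcal C$ be the product of the closed unit balls of $L^\infty(Q)$, $L^\infty(Q;\R^n)$ and $L^\infty(\Sigma)$. With the weak-$*$ topology it is compact and metrizable. To $c=(c_1,c_2,c_3)\in\mathcal C$ we attach the coefficients $(a,A,b)=(\bar ac_1,\bar Ac_2,\bar bc_3)$. Truncating $\bar a,\bar A,\bar b$ shows that \eqref{split} holds with the same $M$ for all $c$.

Let $\mathcal Y(c)$ be the set of solutions of \eqref{lin} for which \eqref{bound} holds with the constant of Proposition \ref{source}. It is non-empty and convex, its elements vanish at time $T$, and it is bounded in $\mathcal V$ uniformly in $c$.

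\medskip\noindent\textbf{Step 1: compactness.}
For the Neumann heat equation with zero initial value, the solution map from $L^2(Q)\times L^2(\Sigma)$ to $L^2(0,T;H^1(\Omega))$ is compact. Indeed, if the data tend weakly to zero, the solutions tend to zero in $L^2(Q)$ and $L^2(\Sigma)$ by the Aubin--Lions lemma. Their gradients then tend to zero by the energy identity.

Given $\epsilon>0$, split each of $\bar a,\bar A,\bar b$ into a bounded part and a part of critical norm at most $\epsilon$. Regard the lower order terms of \eqref{lin} as data. The bounded parts and the controls give data in a bounded subset of $L^2(Q)\times L^2(\Sigma)$. By \eqref{energy} and H\"older's inequality, the remaining parts contribute at most $C\epsilon$ to $y$ in $\mathcal V$. Thus $\bigcup_c\mathcal Y(c)$ is totally bounded in $L^2(0,T;H^1(\Omega))$. Its closed convex hull $\mathcal Y$ is compact in that space and bounded in $L^\infty(0,T;L^2(\Omega))$.

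\medskip\noindent\textbf{Step 2: the fixed point.}
For $z\in\mathcal Y$, let $\mathcal C(z)$ be the set of $c\in\mathcal C$ such that, almost everywhere,
\[
\bar ac_1z+\bar Ac_2\cdot\nabla z=F(x,t,z,\nabla z),\qquad\bar bc_3z=G(x,t,z).
\]
This set is convex. It is non-empty: with $\epsilon_F=F/(\bar a|z|+\bar A|\nabla z|)$ and $0/0=0$, take $c_1=\epsilon_F\operatorname{sgn}z$, $c_2=\epsilon_F\nabla z/|\nabla z|$ and $c_3=G/(\bar bz)$.

We check that $(c,z)\mapsto\mathcal C(z)\times\mathcal Y(c)$ has a closed graph. If $z_l\to z$ in $\mathcal Y$, the splitting of Step 1 shows that $\bar az_l$, $\bar A\nabla z_l$ and $\bar bz_l$ converge strongly in $L^1$. So we may pass to the limit in their products with weak-$*$ convergent sequences of $\mathcal C$. By Vitali's theorem, $F(\cdot,z_l,\nabla z_l)$ and $G(\cdot,z_l)$ also converge in $L^1$. The controls have weakly convergent subsequences, and \eqref{bound} passes to weak limits. Hence the graph is closed.

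The Kakutani--Fan--Glicksberg theorem \cite{Gli} states that a set-valued self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point, provided that it has a closed graph and non-empty convex values. We obtain $(c,y)$ with $c\in\mathcal C(y)$ and $y\in\mathcal Y(c)$. This $y$ solves \eqref{semi}, vanishes at time $T$ and satisfies \eqref{bound}.
\end{proof}

\section{Conclusions and further problems}

By Theorem \ref{obs} with $M=0$, the observability constant is uniform on a small ball of the critical spaces. This is false for supercritical norms of $a$ or $A$, even among smooth coefficients. To see it, assume $0\in\Omega$ and take $b=0$. In both examples below $p=1$ near $\Gamma$, while $\|p(0)\|_{L^2(\Omega)}\to\infty$ as $\epsilon\to0$.

\begin{enumerate}
\item Let $\vartheta\in C_c^\infty(\R^{n+1})$ equal $1$ near the origin. Put $v=n\log(1/\epsilon)\,\vartheta(x/\epsilon,t/\epsilon^2)$ and $p=e^v$. Then $p$ solves \eqref{adj} with $A=0$ and $a=v_t+\Delta v+|\nabla v|^2$. We have $\|p(0)\|_{L^2(\Omega)}\ge c\epsilon^{-n/2}$ and
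\[
\|a\|_{r_a,q_a}\le C\log^2(1/\epsilon)\,\epsilon^{2/r_a+n/q_a-2}.
\]
The last quantity tends to zero if $2/r_a+n/q_a>2$.

\item Let $\vartheta\in C_c^\infty(\Omega)$ equal $1$ near the origin, and let $n/2<\beta<n$. Put $R=(|x|^2+t+\epsilon)^{1/2}$, $W=\vartheta(x)R^{-\beta}x$ and $p=1+c\dv W$, with $c>0$ small. Near $x=0$ we have $\dv W\ge(n-\beta)R^{-\beta}$. The function $p$ solves \eqref{adj} with $a=0$ and $A=-(cW_t+\nabla p)/p$, and
\[
|A|\le C\min\{R^{-1},cR^{-\beta-1}\}.
\]
For $1\le l<n+2$, it follows that $\|A\|_l\to0$ as $c\to0$, uniformly in $\epsilon\le1$.
\end{enumerate}

Several cases are not settled here. We have not treated the endpoints $r_a=1$, $r_a=\infty$ and $r_b=\infty$. At the first two, the sum in \eqref{dyadic} is no longer bounded. For the drift, Proposition \ref{W} controls only space-time volumes, which is why we obtain the single critical exponent $n+2$. It would be interesting to decide whether null controllability holds for all $A\in L^r_tL^q_x$ with $2/r+n/q=1$ and $r<\infty$.

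\appendix
\section{Appendix: proof of Lemmas \ref{weight} and \ref{L2}}

\begin{proof}[Proof of Lemma \ref{weight}]
Take $x_0\in\gamma$ and a closed ball $\overline B(x_1,\delta)$ that meets $\overline\Omega$ only at $x_0$. Put $\eta_2=\delta+\epsilon-|x-x_1|$. Then $\nabla\eta_2(x_0)=\nu(x_0)$, and the set $\overline\Omega\cap\{\eta_2\ge-\epsilon\}$ shrinks to $x_0$ as $\epsilon\to0$. Fix $\epsilon>0$ so small that this set meets $\Gamma$ only at points of $\gamma$ where $\partial_\nu\eta_2>0$. Choose a ball $B_0$ with $\overline{B_0}\subset\Omega\cap\{\eta_2>0\}$.

By \cite[Lemma 1.1]{FI}, there is a function in $C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\Gamma$, and has no critical point in $\overline\Omega\setminus B_0$. Its normal derivative is negative. Approximate it in $C^1$ by a smooth function, add a constant, and multiply by a small positive number. This gives $\eta_1>0$ satisfying (iii), with no critical point in $\overline\Omega\setminus B_0$, and with $\eta_1<\eta_2$ on $\overline{B_0}$.

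Let $\chi_1$ equal $1$ near $\overline\Omega\cap\{\eta_1\ge\eta_2\}$ and vanish near $\overline{B_0}$. Let $\chi_2$ equal $1$ near $\overline\Omega\cap\{\eta_2\ge0\}$ and be supported in $\{\eta_2>-\epsilon\}$. Then (i)--(iv) hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
This is the computation of \cite{FI} without boundary terms. By mollification we may take $v$ smooth. Drop the index $i$ and set
\[
w=e^\Phi v,\quad\varphi=e^{\lambda\eta},\quad\mu=\lambda^2\varphi|\nabla\eta|^2,\quad\Lambda=\Phi_t+|\nabla\Phi|^2,\quad\beta=\Delta\Phi+\theta\mu.
\]
Then $e^\Phi Lv+\theta\mu w=M_1w+M_2w$, where
\[
M_1w=-\Delta w-\Lambda w,\qquad M_2w=w_t+2\nabla\Phi\cdot\nabla w+\beta w.
\]
Integration by parts gives
\begin{align*}
\langle M_1w,M_2w\rangle={}&\iint\big(2D^2\Phi(\nabla w,\nabla w)+\theta\mu|\nabla w|^2+w\nabla\beta\cdot\nabla w\big)\\
&+\iint\big(\tfrac12\Lambda_t+\nabla\Phi\cdot\nabla\Lambda-\theta\mu\Lambda\big)w^2.
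\end{align*}
Here $D^2\Phi=\theta D^2\varphi$. By \eqref{adm}, the coefficient of $w^2$ equals
\[
\theta^3\big(2D^2\varphi(\nabla\varphi,\nabla\varphi)-\mu|\nabla\varphi|^2\big)+O(\kappa N^3).
\]
Since $D^2\varphi=\varphi(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda D^2\eta)$, for $\lambda\ge\lambda_*$ we have on $U_i$
\[
2D^2\varphi+\mu\,\mathrm{Id}\ge\tfrac\mu2\,\mathrm{Id},\qquad
2D^2\varphi(\nabla\varphi,\nabla\varphi)-\mu|\nabla\varphi|^2\ge\tfrac\mu2|\nabla\varphi|^2.
\]
Also $|\nabla\beta|\le CN$. For small $\kappa$ and large $N$ it follows that
\[
c\big(N\|\nabla w\|_2^2+N^3\|w\|_2^2\big)\le\langle M_1w,M_2w\rangle\le\|e^\Phi Lv\|_2^2+CN^2\|w\|_2^2.
\]
We absorb the last term and use $e^\Phi\nabla v=\nabla w-w\nabla\Phi$.
\end{proof}

\end{document}
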